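\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Err}{\mathcal E}
\newcommand{\Cc}{\mathcal C}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\KSD}{\mathrm{KSD}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\step}[1]{\par\medskip\noindent\underline{#1:}\ }
\newcommand{\QEDA}{\hfill$\square$}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Iteration Complexity of Anchored Stein Variational\\ Gradient Descent for Non-smooth Sampling}
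\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anchored Stein variational gradient descent (SVGD) is designed to sample from $p\propto e^{-U}$ when $U$ is not differentiable, but its known finite-particle bound tends to zero only when $U$ is smooth. We prove bounds that vanish in the non-smooth case. For composite potentials, which need not be convex, the time-averaged squared anchored kernelized Stein discrepancy of $N$ particles is $O(1/N)$ after $O(N^{3/2})$ iterations with a constant stepsize. The best count we know of in the literature is $N^2$, and it requires a smooth potential. For an arbitrary bounded Lipschitz anchor weight, interpolating the weight on a grid gives the same accuracy at nearly the same cost. Finally, we determine the worst-case error of the original algorithm after $L$ iterations with the best constant stepsize, for planar problems with a Lipschitz reference potential. It has order $L^{-2/3}(\log L)^{-1/3}$ for composite potentials and order $1/\log L$ for Lipschitz anchor weights.
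\end{abstract}

\section{Introduction and main result}

Stein Variational Gradient Descent (SVGD) \cite{LW} approximates a target density by moving $N$ particles along a vector field in a reproducing kernel Hilbert space (RKHS). The norm of this field is the kernelized Stein discrepancy (KSD) of the particles. For smooth potentials, Shi and Mackey \cite{SM} bounded the squared KSD by $O(1/\log\log N)$. Banerjee, Balasubramanian and Ghosal \cite{BBG} obtained $O(1/N)$ by following the Kullback-Leibler (KL) divergence of the joint law of all particles. They use $N^{(2-\alpha_0)/(1-2\alpha_0)}$ iterations when $|\nabla U|\lesssim U^{\alpha_0}$ with $\alpha_0<1/2$. Liu, Ghosh, Lu and Nowicki \cite[Theorems 3 and 4]{LGLN} recently removed the growth condition. They reach $O(1/N)$ in $N^2$ iterations if a self-interaction term is bounded, and $O(N^{-2/3})$ in $N^{3/2}$ iterations otherwise.

All of these results require $\nabla U$ to be Lipschitz. To treat non-smooth $U$, Dang, Burns and Liang \cite{DBL} proposed Algorithm~\ref{alg}, which is related to anchored Langevin dynamics \cite{GNZZ} and to gradient-free SVGD \cite{HL}. It differentiates only a smooth reference potential $U_0$, and compensates with the anchor weight $a=e^{U-U_0}$.

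\begin{algorithm}[H]
\caption{Anchored SVGD \cite{DBL} with constant stepsize $\eta$}\label{alg}
\begin{algorithmic}[1]
\State Draw $x^0=(x^0_1,\dots,x^0_N)$ from a density $g_0$ on $(\R^d)^N$.
\For{$\ell=0,\dots,L-1$}
\State $\phi_\ell\gets\frac1N\sum_{j=1}^N a(x_j^\ell)\bigl(\nabla_1k(x_j^\ell,\cdot)-k(x_j^\ell,\cdot)\nabla U_0(x_j^\ell)\bigr)$
\State $x_i^{\ell+1}\gets x_i^\ell+\eta\,a(x_i^\ell)\phi_\ell(x_i^\ell)$ for $i=1,\dots,N$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\mu_\ell^N$ be the empirical measure of $x^\ell$. With the anchored KSD of Section~\ref{sec:ksd}, set
\[
T:=L\eta,\qquad \Err:=\E\Bigl[\frac1L\sum_{\ell=0}^{L-1}\KSD_a^2(\mu_\ell^N\|p)\Bigr].
\]
The convergence theorem \cite[Theorem 1.4]{DBL} takes $L\approx N^{(2-\alpha_0)/(1-2\alpha_0)}$ and bounds $\Err$ by $O(1/N)$ plus two remainders. The estimate given there for the first remainder is at least $\|a\|_\infty\Lip(a)Bd$, where $B$ bounds the kernel. It therefore tends to zero only if $a$ is constant, in which case $U$ is smooth. Our aim is to remove this remainder and to find how many iterations that takes.

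\begin{assumption}\label{ass}
The functions $p=Z^{-1}e^{-U}$ and $p_0=Z_0^{-1}e^{-U_0}$ are probability densities, and there are constants $C_{U_0},A_\infty,L_a,B\ge1$ such that:
\begin{enumerate}[label=(A\arabic*),leftmargin=2.8em]
\item $U_0\in C^2$, $U_0\ge0$ and $\|\nabla^2U_0\|_{\mathrm{op}}\le C_{U_0}$;
\item $a\le A_\infty$ and $\Lip(a)\le L_a$;
\item $k$ is a reproducing kernel of class $C^2$, and $k$ and its partial derivatives up to order two are bounded by $B$ in absolute value;
\item $K:=\E\frac1N\sum_iU_0(x_i^0)$ and $H:=\frac1N\KL(g_0\|p_0^{\otimes N})+\log(A_\infty Z/Z_0)$ are finite.
\end{enumerate}
\end{assumption}

These conditions follow from those of \cite[Theorem 1.4]{DBL}, where we read the second derivatives as continuous. They also allow Gaussian tails and an untruncated initial law. We write $D:=d+H+K$, which does not depend on $N$ for i.i.d.\ initial particles. The symbols $C,c$ denote positive constants that depend only on $C_{U_0},A_\infty,L_a,B$ and on any further parameters we list.

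We call a function $f$ \emph{composite}, and write $f\in\Cc(\kappa,\Lambda)$, if
\begin{equation}\label{eq:comp}
f=f_1+f_2,\qquad f_1-\tfrac\Lambda2|\cdot|^2\text{ is concave},\qquad f_2+\tfrac\Lambda2|\cdot|^2\text{ is convex},\qquad \Lip(f_2)\le\kappa .
\end{equation}
For example, a function with bounded Hessian plus a difference of Lipschitz convex functions is composite. This covers smooth losses with $\ell_1$, group lasso, total variation or hinge terms. In these examples, convolving the non-smooth term with a Gaussian produces a suitable $U_0$.

\begin{theorem}\label{thm:comp}
Suppose Assumption~\ref{ass} holds, $U\in\Cc(\kappa,\Lambda)$ and $1\le T\le N$. Then Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\Err\le\frac{CD}{T}
\end{equation}
in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item $\eta\le c/(d\sqrt T)$. Here $C,c$ also depend on $\kappa,\Lambda$.
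\item $|\nabla U_0|\le A_0$, $\eta\le c$ and $T\eta^2\le\log(1/\eta)$. Here $C,c$ also depend on $\kappa,\Lambda,d,A_0$.
\end{enumerate}
In particular, by (i), the choice $L=\lceil dN^{3/2}/c\rceil$ and $\eta=N/L$ gives $\Err\le C(d+H+K)/N$.
\end{theorem}

Taking $U=U_0$ shows that Theorem~\ref{thm:comp} improves the dependence on $N$ in \cite{BBG,LGLN} for standard SVGD as well. The next theorem drops the composite structure. It uses a piecewise affine interpolant $a_\delta$ of $a$ with mesh size $\delta$, defined in Section~\ref{sec:interp}. Each value of $a_\delta$ costs $d+1$ values of $a$.

\begin{theorem}\label{thm:lip}
Suppose Assumption~\ref{ass} holds and $1\le T\le N$. Let the constants also depend on $d$.
\begin{enumerate}[label=(\roman*)]
\item Let $0<\delta\le1$, $T\delta^2\log(e/\delta)\le1$ and $\eta\le c\delta$. Run Algorithm~\ref{alg} with $a_\delta$ in place of $a$. Then \eqref{eq:main} holds, with $\Err$ still defined by the true $a$ and $p$. In particular, $O(N^{3/2}\sqrt{\log N})$ iterations give $\Err\le CD/N$.
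\item Suppose $|\nabla U_0|\le A_0U_0^{\alpha_0}$ with $\alpha_0\in[0,\frac12]$, and $\nabla_1\cdot\nabla_2k$ is H\"older continuous. Then the unmodified Algorithm~\ref{alg} satisfies \eqref{eq:main} whenever $\eta\le\exp(-C_*T^{1+\alpha_0})$. Here $C$ and $C_*\ge1$ also depend on $A_0$ and on the H\"older exponent and constant.
\end{enumerate}
\end{theorem}

Our last theorem shows that the exponentially small stepsize in Part ii cannot be avoided, and that Theorem~\ref{thm:comp}(ii) is sharp, including its logarithm. Let $\mathcal P_{\rm Lip}$ be the class of problems $(U,U_0,k,g_0)$ with $d=2$ and $N$ particles that satisfy Assumption~\ref{ass} with
\[
C_{U_0},\ A_\infty,\ L_a,\ B,\ H,\ K,\ \|\nabla U_0\|_\infty,\ \Lip(\nabla_1\cdot\nabla_2k)\ \le\ M .
\]
Let $\mathcal P_{\rm comp}$ be the subclass with $U\in\Cc(M,M)$.

\begin{theorem}\label{thm:low}
Fix a sufficiently large absolute constant $M$. For every even $N$, every $L\ge1$ and every $\eta\in(0,1]$, Algorithm~\ref{alg} satisfies
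\begin{equation}\label{eq:low}
\sup_{\mathcal P_{\rm comp}}\Err\ge c\Bigl(\frac1{1+T}+\frac{\eta^2}{\log(e/\eta)}\Bigr),\qquad
\sup_{\mathcal P_{\rm Lip}}\Err\ge c\Bigl(\frac1{1+T}+\frac1{\log(e/\eta)}\Bigr).
\end{equation}
Moreover, for all large $L$ and all even $N\ge L^{2/3}(\log L)^{1/3}$,
\begin{equation}\label{eq:minimax}
\inf_{0<\eta\le1}\ \sup_{\mathcal P_{\rm comp}}\Err\asymp\frac1{L^{2/3}(\log L)^{1/3}},\qquad
\inf_{0<\eta\le1}\ \sup_{\mathcal P_{\rm Lip}}\Err\asymp\frac1{\log L}.
\end{equation}
\end{theorem}

\begin{remark}
The problems used for \eqref{eq:low} satisfy the assumptions of \cite[Theorem 1.4]{DBL} with $\alpha_0=0$. Under those assumptions alone, a stepsize polynomial in $1/N$ thus leaves a worst-case error of at least $c/\log N$. A uniform polynomial rate needs either more structure, as in Theorem~\ref{thm:comp}, or a change in the algorithm, as in Theorem~\ref{thm:lip}(i). Theorem~\ref{thm:low} is a worst-case statement about constant stepsizes. Its examples depend on $\eta$ or $T$, use kernels of finite rank, and may have a mixture as initial law. We do not claim that the rate $1/N$ is optimal in $N$.
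\end{remark}

Section~\ref{sec:prelim} collects basic estimates and constructs $a_\delta$, with proofs in Appendices~\ref{app:basic} and~\ref{app:interp}. Section~\ref{sec:descent} proves a KL descent estimate for non-smooth anchors. We deduce Theorems~\ref{thm:comp} and~\ref{thm:lip} in Section~\ref{sec:conv}, and prove Theorem~\ref{thm:low} in Section~\ref{sec:low}. Appendix~\ref{app:related} discusses further related work.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and function spaces}
\begin{itemize}[leftmargin=2em]
\item \emph{(Configurations).} For $x\in(\R^d)^N$, put $|x|_N^2:=\frac1N\sum_i|x_i|^2$ and $h(x):=\frac1N\sum_iU_0(x_i)$. Jacobian matrices are denoted by $J$, and the Hilbert-Schmidt norm by $\|\cdot\|_\HS$.

\item \emph{(RKHS).} Let $\mathcal H$ be the RKHS of $k$, and $\|\cdot\|$ the norm of $\mathcal H^d$. Under (A3), each $f\in\mathcal H$ is $C^1$ and $\partial_rf(y)=\langle f,\partial_{y_r}k(y,\cdot)\rangle_{\mathcal H}$ \cite[Lemma 4.34 and Corollary 4.36]{SC}. By Cauchy-Schwarz, every $\psi\in\mathcal H^d$ satisfies
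\begin{equation}\label{eq:rkhs}
|\psi(y)|\le\sqrt B\|\psi\|,\qquad \|J\psi(y)\|_\HS\le\sqrt{dB}\|\psi\|,\qquad|\dv\psi(y)|\le\sqrt{dB}\|\psi\|.
\end{equation}

\item \emph{(KL divergence).} For densities $q$ on $\R^d$ and $g$ on $(\R^d)^N$, and measurable $f\ge0$, the Donsker-Varadhan inequality gives
\begin{equation}\label{eq:dv}
\E_g\frac1N\sum_if(x_i)\le\frac1N\KL(g\|q^{\otimes N})+\log\E_qe^f .
\end{equation}
Since $ap=(Z_0/Z)p_0$, we have $Z_0\le A_\infty Z$ and $\KL(g_0\|p^{\otimes N})\le NH$.
\end{itemize}

\subsection{Anchored kernelized Stein discrepancy}\label{sec:ksd}

Following \cite{DBL}, let $\KSD_a(\mu\|p):=\sup_{\|\psi\|\le1}\int a(\dv\psi-\nabla U_0\cdot\psi)\,d\mu$. Define
\[
\xi(y):=\nabla_1k(y,\cdot)-k(y,\cdot)\nabla U_0(y),\qquad \phi_x:=\frac1N\sum_ja(x_j)\xi(x_j),\qquad F_i(x):=a(x_i)\phi_x(x_i).
\]
Then $\phi_\ell=\phi_{x^\ell}$ and $x^{\ell+1}=x^\ell+\eta F(x^\ell)$. Because $\langle\psi,\xi(y)\rangle=(\dv\psi-\nabla U_0\cdot\psi)(y)$, we have
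\begin{equation}\label{eq:stein}
\KSD_a(\mu_\ell^N\|p)=\|\phi_\ell\|,\qquad
\|\phi_x\|^2=\frac1N\sum_ia(x_i)(\dv\phi_x-\nabla U_0\cdot\phi_x)(x_i).
\end{equation}
We also set $\Xi(y,z):=a(y)\xi(y)(z)$ and
\[
w(y):=d+\sqrt d\,|\nabla U_0(y)|,\qquad V(x)^2:=\frac1N\sum_jw(x_j)^2,\qquad W(x)^2:=\frac1N\sum_ja(x_j)^2w(x_j)^2.
\]
Note that $V\ge d$ and $W\le A_\infty V$. We need both $V$ and $W$ because $\inf a$ may be zero.

\begin{lemma}\label{lem:basic}
Under (A1)--(A3), the following hold.
\begin{enumerate}[label=(\roman*)]
\item $V^2\le Cd(d+h)$, \ $\sqrt d\,\|\xi(y)\|\le Cw(y)$ and $\sqrt d\,\|\phi_x\|\le CW(x)$.
\item If $a$ is differentiable at $y$, then $\|J_y\Xi(y,z)\|_\HS+|\tr J_y\Xi(y,z)|\le Cw(y)$.
\item For all $x,x'$, we have $|F(x')-F(x)|_N\le CV(x)|x'-x|_N$ and
\[
|\phi_{x'}(x_i')-\phi_x(x_i)|\le\frac CN\sum_jw(x_j)|x_j'-x_j|+CW(x)|x_i'-x_i|.
\]
\item If $\eta\le c$, then $h(x+\eta F(x))\le h(x)-\frac\eta2\|\phi_x\|^2+Cd\eta$.
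\item Every density $g$ on $(\R^d)^N$ satisfies
\[
\E_gW^2\le Cd\Bigl(d+\frac1N\KL(g\|p^{\otimes N})\Bigr),\qquad \E_gV^2\le Cd\Bigl(d+\frac1N\KL(g\|p_0^{\otimes N})\Bigr).
\]
\end{enumerate}
\end{lemma}

\subsection{Constructing the interpolated anchor}\label{sec:interp}

Let $\mathcal V$ consist of the coordinate vectors $e_r$ and the differences $e_r-e_{r'}$ with $r<r'$. The hyperplanes $\{v\cdot y=\delta m\}$, with $v\in\mathcal V$ and $m\in\mathbb Z$, cut $\R^d$ into the simplices of the Freudenthal-Kuhn triangulation \cite{Kuhn}. Each simplex has vertices $z_0\in\delta\mathbb Z^d$ and $z_m=z_{m-1}+\delta e_{\pi(m)}$, $1\le m\le d$, for a permutation $\pi$. The one containing $y$ is found by sorting the fractional parts of the coordinates of $y/\delta$. Let $I_\delta a$ be affine on each simplex and equal to $a$ on $\delta\mathbb Z^d$, and put
\[
a_\delta:=I_\delta a+\sqrt d\,L_a\delta .
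\]

\begin{lemma}\label{lem:interp}
Under (A2), we have $\max(a,\delta)\le a_\delta\le a+C\delta$, $\Lip(a_\delta)\le C$ and $a_\delta\in\Cc(C,C/\delta)$, where $C$ depends only on $d$ and $L_a$.
\end{lemma}

\section{KL descent estimate for non-smooth anchors}\label{sec:descent}

\subsection{Proof overview}

This subsection is informal. We use the joint entropy method of \cite{BBG}, with reference measure $p^{\otimes N}$. When a particle moves from $y$ to $y'=y+\eta a(y)\phi(y)$, its contribution to the log-likelihood ratio changes, to first order, by
\[
-\eta a(\dv\phi-\nabla U_0\cdot\phi)(y)+\bigl[\log a(y')-\log a(y)-\eta\nabla a(y)\cdot\phi(y)\bigr].
\]
The first term averages to $-\eta\,\KSD_a^2$. With the reference measure $p_0^{\otimes N}$ of \cite{DBL}, the increment of $\log a$ is absent, and the uncancelled term $\nabla a\cdot\phi$ is the remainder discussed in the introduction.

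The bracket can have order $\eta$ whenever the particle crosses a kink, so a bound for a single step is of no use. However, the linearization error of a convex function $f$ is at most $(\nabla f(y')-\nabla f(y))\cdot(y'-y)$. Summing by parts in time moves the difference from the discontinuous factor $\nabla f$ to the velocity, which changes by only $O(\eta\|\phi\|)$ per step. The remaining second order terms are either of relative size $1/N$ or proportional to $\|\phi\|^2$. We absorb the latter into the dissipation, as is done in the mean-field descent lemma of \cite{Korba}.

\subsection{A one-sided expansion of the anchor}

We say that \emph{condition $\mathrm D(\kappa,\Lambda)$} holds if there is a measurable $s:\R^d\to\R^d$ with $|s|\le\kappa$ such that, for a.e.\ $y$, all $u\in\R^d$ and $y':=y+a(y)u$,
\begin{equation}\label{eq:D}
\log a(y')-\log a(y)\le\nabla a(y)\cdot u+(s(y')-s(y))\cdot u+\Lambda|u|^2 .
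\end{equation}

\begin{lemma}\label{lem:D}
Assume (A1) and (A2).
\begin{enumerate}[label=(\roman*)]
\item If $U=f_1+f_2$ as in \eqref{eq:comp}, then $\mathrm D(A_\infty\kappa,C(1+\kappa+\Lambda))$ holds with $s=a\nabla f_2$ a.e.
\item If $a\in\Cc(\kappa,\Lambda)$, then $\mathrm D(\kappa,A_\infty\Lambda)$ holds.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f=f_1+f_2$ be as in \eqref{eq:comp}. Every $y'$ admits a vector $s_0(y')$ such that $f_2(y)\ge f_2(y')+s_0(y')\cdot(y-y')-\frac\Lambda2|y-y'|^2$ for all $y$. Necessarily $|s_0|\le\kappa$, and $s_0=\nabla f_2$ wherever $f_2$ is differentiable. Both $f_1$ and $f_2$ are differentiable at a.e.\ $y$. At such a point, adding the upper quadratic bound for $f_1$ gives
\begin{equation}\label{eq:onesided}
f(y')-f(y)\le\nabla f(y)\cdot(y'-y)+(s_0(y')-s_0(y))\cdot(y'-y)+\Lambda|y'-y|^2\quad\text{for all }y'.
\end{equation}
For Part i, apply \eqref{eq:onesided} to $\log a=(f_1-U_0)+f_2\in\Cc(\kappa,\Lambda+C_{U_0})$ and set $s:=as_0$. Then
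\[
(s_0(y')-s_0(y))\cdot a(y)u=(s(y')-s(y))\cdot u+(a(y)-a(y'))\,s_0(y')\cdot u,
\]
and the last term is at most $L_aA_\infty\kappa|u|^2$. For Part ii, use $\log a(y')-\log a(y)\le(a(y')-a(y))/a(y)$, apply \eqref{eq:onesided} to $a$, and set $s:=s_0$.
\end{proof}

\subsection{The descent estimate}

\begin{proposition}\label{prop:descent}
Suppose Assumption~\ref{ass} and $\mathrm D(\kappa,\Lambda)$ hold. Let $\Omega\subset(\R^d)^N$ be an open set that almost surely contains $x^0,\dots,x^{L-1}$, and suppose $\eta(\Lambda+\sup_\Omega V)\le c$. Then $x^n$ has a density $g_n$ for $n\le L$. Write
\[
Y_n:=\frac1N\log\frac{g_n(x^n)}{p^{\otimes N}(x^n)},\qquad W_n:=W(x^n),\qquad S_n:=\frac1N\sum_i|s(x_i^n)|.
\]
For $1\le n\le L$, the variable $Y_n$ is integrable and, almost surely,
\begin{equation}\label{eq:descent}
Y_n+\frac\eta4\sum_{\ell=0}^{n-1}\|\phi_\ell\|^2\le Y_0+C\kappa^2\eta+\frac{C\eta}N\sum_{\ell=0}^{n-1}W_\ell+C\eta^3\sum_{\ell=0}^{n-2}S_{\ell+1}^2W_\ell^2 .
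\end{equation}
The constants do not depend on $\kappa$ or $\Lambda$.
\end{proposition}

\begin{proof}
\underline{Step 1:} We change variables. By Lemma~\ref{lem:basic}(iii), $\eta F$ is $\frac12$-Lipschitz on $\Omega$ if $c$ is small. Hence $x\mapsto x+\eta F(x)$ is bi-Lipschitz on $\Omega$. By the area formula and induction, each $x^\ell$ has a density, and almost surely
\begin{equation}\label{eq:cov}
N(Y_{\ell+1}-Y_\ell)=\sum_i\bigl(U(x_i^{\ell+1})-U(x_i^\ell)\bigr)-\log|\det(I+\eta JF(x^\ell))| .
\end{equation}
Since densities exist, almost surely $a$ is differentiable at every $x_i^\ell$, and \eqref{eq:D} holds with $y=x_i^\ell$.

\step{Step 2} We estimate the determinant. Write $x=x^\ell$, $\phi=\phi_\ell$ and $a_i=a(x_i)$. The $(i,j)$ block of $JF(x)$ is
\[
\mathbf 1_{i=j}\bigl(a_iJ\phi(x_i)+\phi(x_i)\nabla a(x_i)^\top\bigr)+\frac{a_i}NJ_y\Xi(x_j,x_i).
\]
Multiplying each block by $a_j/a_i$ produces a similar matrix $\widehat J$. By \eqref{eq:rkhs} and Lemma~\ref{lem:basic}(ii),
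\[
\|\widehat J\|_\HS^2\le CNd\|\phi\|^2+CW_\ell^2,\qquad
\tr JF(x)\ge\sum_i(a\dv\phi+\nabla a\cdot\phi)(x_i)-CW_\ell .
\]
Every complex eigenvalue $\lambda$ of $\eta JF(x)$ has $|\lambda|\le\frac12$, so $\log|1+\lambda|\ge\operatorname{Re}\lambda-|\lambda|^2$. Schur's inequality gives $\sum|\lambda|^2\le\eta^2\|\widehat J\|_\HS^2$. Since $\eta W_\ell\le1$, we conclude that
\begin{equation}\label{eq:det}
\log|\det(I+\eta JF(x))|\ge\eta\sum_i(a\dv\phi+\nabla a\cdot\phi)(x_i)-CNd\eta^2\|\phi\|^2-C\eta W_\ell .
\end{equation}

\step{Step 3} We estimate the potential $U=U_0+\log a$. Put $v_i^\ell:=\phi_\ell(x_i^\ell)$ and $s_i^\ell:=s(x_i^\ell)$. Taylor's theorem for $U_0$, and \eqref{eq:D} with $u=\eta v_i^\ell$, give
\[
U(x_i^{\ell+1})-U(x_i^\ell)\le\eta(a\nabla U_0+\nabla a)(x_i^\ell)\cdot v_i^\ell+\eta(s_i^{\ell+1}-s_i^\ell)\cdot v_i^\ell+C(1+\Lambda)\eta^2\|\phi_\ell\|^2 .
\]
Insert this and \eqref{eq:det} into \eqref{eq:cov}. The terms containing $\nabla a$ cancel. Using \eqref{eq:stein} and $\eta(d+\Lambda)\le c$, we obtain
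\begin{equation}\label{eq:onestep}
Y_{\ell+1}-Y_\ell\le-\frac{3\eta}4\|\phi_\ell\|^2+\frac{C\eta}NW_\ell+\frac\eta N\sum_i(s_i^{\ell+1}-s_i^\ell)\cdot v_i^\ell .
\end{equation}

\step{Step 4} We sum by parts. For each $i$,
\[
\sum_{\ell=0}^{n-1}(s_i^{\ell+1}-s_i^\ell)\cdot v_i^\ell=s_i^n\cdot v_i^{n-1}-s_i^0\cdot v_i^0-\sum_{\ell=0}^{n-2}s_i^{\ell+1}\cdot(v_i^{\ell+1}-v_i^\ell).
\]
The two boundary terms add up to at most
\[
\kappa\sqrt B(\|\phi_{n-1}\|+\|\phi_0\|)\le\frac14\sum_{\ell<n}\|\phi_\ell\|^2+4B\kappa^2 .
\]
Since $|x_j^{\ell+1}-x_j^\ell|\le\eta a(x_j^\ell)\sqrt B\|\phi_\ell\|$, Lemma~\ref{lem:basic}(iii) gives $|v_i^{\ell+1}-v_i^\ell|\le C\eta W_\ell\|\phi_\ell\|$. Therefore
\[
\frac1N\sum_i|s_i^{\ell+1}|\,|v_i^{\ell+1}-v_i^\ell|\le\frac14\|\phi_\ell\|^2+C\eta^2S_{\ell+1}^2W_\ell^2 .
\]
Summing \eqref{eq:onestep} now yields \eqref{eq:descent}. Finally, $W$ is bounded on $\Omega$, so $Y_n-Y_0$ is bounded above. The variable $Y_0$ is integrable by (A4), and the negative part of a log-likelihood ratio is always integrable. Hence $Y_n$ is integrable.
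\end{proof}

\section{Convergence of anchored SVGD}\label{sec:conv}

Let $G$ be the event $\{h(x^0)\le dT\}$ and $\theta$ its probability. Let $g_n'$ be the law of $x^n$ given $G$. If $\theta=0$, terms involving $g_n'$ are to be omitted. For $\eta\le c$ and $n\le L$, Lemma~\ref{lem:basic}(iv) gives
\begin{equation}\label{eq:apriori}
h(x^n)\le h(x^0)+CdT,\qquad\text{and on }G^c,\quad\frac1L\sum_{\ell<L}\|\phi_\ell\|^2\le\frac{2h(x^0)}T+Cd\le\frac{Ch(x^0)}T .
\end{equation}
Thus $G^c$ contributes at most $CK/T$ to $\Err$.

\begin{proposition}\label{prop:rate}
Suppose Assumption~\ref{ass} and $\mathrm D(\kappa,\Lambda)$ hold, $1\le T\le N$ and $\eta(d\sqrt T+\Lambda)\le c$. Then
\[
\Err\le CD/T,\qquad\theta\,\KL(g_n'\|p^{\otimes N})\le CDN\quad(0\le n\le L),
\]
where $C$ also depends on $\kappa$, and neither constant depends on $\Lambda$.
\end{proposition}

\begin{proof}
The chain rule for the partition $\{G,G^c\}$ gives $\theta\,\KL(g_0'\|p^{\otimes N})\le NH+\log2$. By \eqref{eq:apriori}, the iterates started from $g_0'$ stay in a set $\Omega=\{h<CdT\}$. On this set $V\le Cd\sqrt T$ by Lemma~\ref{lem:basic}(i), so Proposition~\ref{prop:descent} applies to the initial law $g_0'$.

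Put $m_n:=d+\frac1N\KL(g_n'\|p^{\otimes N})$. Lemma~\ref{lem:basic}(v) gives $\E[W_\ell^2\mid G]\le Cdm_\ell$, and hence $\E[W_\ell\mid G]\le Cm_\ell$. Taking expectations in \eqref{eq:descent} and using $S_\ell\le\kappa$, we get
\begin{equation}\label{eq:gronwall}
m_n+\frac\eta4\sum_{\ell<n}\E\bigl[\|\phi_\ell\|^2\mid G\bigr]\le m_0+C+C\eta\Bigl(\frac1N+d\eta^2\Bigr)\sum_{\ell<n}m_\ell .
\end{equation}
Since $T(1/N+d\eta^2)\le2$, the discrete Gr\"onwall inequality bounds the left-hand side by $Cm_0$. Multiply by $\theta$, use $\theta m_0\le2D$, and add the contribution of $G^c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:comp}}

Part i follows from Lemma~\ref{lem:D}(i) and Proposition~\ref{prop:rate}. For Part ii we concentrate $s$ near the kinks, where the entropy bound allows only a small fraction of the particles.

\step{Step 1} Write $U=f_1+f_2$ as in \eqref{eq:comp}, and put $R:=\sqrt\eta$. Let $\bar f$ be the convolution of $f_2$ with a standard mollifier supported in the ball of radius $R$. It is $\kappa$-Lipschitz and its Hessian is bounded by $C/R$. Apply Lemma~\ref{lem:D}(i) to $U=(f_1+\bar f)+(f_2-\bar f)$. This gives $\mathrm D(\kappa',C/R)$ with $\kappa':=2A_\infty\kappa+1$ and $s=a(\nabla f_2-\nabla\bar f)$ a.e.

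The distribution $\nabla^2f_2+\Lambda I$ is a positive semidefinite matrix-valued measure. Testing its trace against a cutoff function and integrating by parts once shows that it has mass at most $C$ on every ball of radius $d+2$. So $\nabla f_2$ has variation at most $C$ on such balls, and $\int_Q|\nabla f_2-\nabla\bar f|\le CR$ for every unit cube $Q$. As $\nabla U_0$ is bounded, $\sup_Qp_0\le C\int_Qp_0$. Summing over a tiling by cubes gives
\[
\E_p|s|=(Z_0/Z)\,\E_{p_0}|\nabla f_2-\nabla\bar f|\le CR .
\]

\step{Step 2} Here $V$ and $W$ are bounded and $\eta/R=\sqrt\eta$ is small. Hence Proposition~\ref{prop:descent} applies with $\Omega=(\R^d)^N$ and no conditioning. Put $m_n:=d+\E Y_n$ and $\lambda:=\log(1/R)/\kappa'$. By convexity $e^{\lambda|s|}\le1+|s|/(\kappa'R)$, so $\E_pe^{\lambda|s|}\le C$. Then \eqref{eq:dv} gives
\[
\E S_\ell^2\le\kappa'\,\E S_\ell\le\frac{Cm_\ell}{\log(1/\eta)} .
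\]
Consequently \eqref{eq:gronwall} holds without conditioning, and with $\eta^2/\log(1/\eta)$ in place of $d\eta^2$. Gr\"onwall's inequality again gives \eqref{eq:main}.\QEDA

\subsection{Proof of Theorem~\ref{thm:lip}}

Objects built from $a_\delta$ carry a tilde. In particular, $\tilde p:=\tilde Z^{-1}e^{-U_0}/a_\delta$ and $\tilde x^0=x^0$. By Lemmas~\ref{lem:basic}(i) and~\ref{lem:interp},
\begin{equation}\label{eq:pert}
\|\phi_x-\tilde\phi_x\|+|F(x)-\tilde F(x)|_N\le C\delta V(x).
\end{equation}

\step{Part i} Since $a_\delta\ge a$, we have $\tilde Z\le Z$. The interpolated problem therefore satisfies Assumption~\ref{ass}, with constants independent of $\delta$ and with $\tilde H\le H+C$. It satisfies $\mathrm D(C,C/\delta)$ by Lemmas~\ref{lem:interp} and~\ref{lem:D}(ii). As $\sqrt T\le1/\delta$ and $\eta\le c\delta$, Proposition~\ref{prop:rate} gives
\[
\E\frac1L\sum_{\ell<L}\|\tilde\phi_{\tilde x^\ell}\|^2\le\frac{CD}T,\qquad\theta\,\KL(\tilde g_\ell'\|\tilde p^{\otimes N})\le CDN .
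\]
Moreover, $\tilde p/p_0=Z_0/(\tilde Za_\delta)\le C/\delta$, so $\theta\,\KL(\tilde g_\ell'\|p_0^{\otimes N})\le CN(D+\log(e/\delta))$. On $G$ we apply Lemma~\ref{lem:basic}(v). On $G^c$ we have $V(\tilde x^\ell)^2\le Ch(x^0)$ by \eqref{eq:apriori}. Together these give $\E V(\tilde x^\ell)^2\le C(D+\log(e/\delta))$. By \eqref{eq:pert},
\begin{equation}\label{eq:parti}
\E\frac1L\sum_{\ell<L}\|\phi_{\tilde x^\ell}\|^2\le\frac{CD}T+C\delta^2\bigl(D+\log(e/\delta)\bigr)\le\frac{CD}T .
\end{equation}
The iteration count follows by taking $T=N$ and $\eta\asymp\delta\asymp(N\log(eN))^{-1/2}$.

\step{Part ii} Take $\delta:=\sqrt\eta$. If $C_*$ is large, the hypotheses of Part i hold. On $G$, both trajectories satisfy $h\le CT$ by \eqref{eq:apriori}, and hence $V\le CT^{\alpha_0}$ by Jensen's inequality. Put $\Delta_\ell:=|x^\ell-\tilde x^\ell|_N$. Lemma~\ref{lem:basic}(iii) and \eqref{eq:pert} give $\Delta_{\ell+1}\le\Delta_\ell+C\eta T^{\alpha_0}(\Delta_\ell+\delta)$. For large $C_*$, it follows that
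\[
\Delta_\ell\le\delta\exp(CT^{1+\alpha_0})\le\eta^{1/4}\qquad(\ell\le L).
\]
Let $\tau\in(0,1]$ be the H\"older exponent of $k_{12}:=\nabla_1\cdot\nabla_2k$. Then
\[
\|\nabla_1k(y',\cdot)-\nabla_1k(y,\cdot)\|^2=k_{12}(y',y')-2k_{12}(y,y')+k_{12}(y,y)\le C|y'-y|^\tau .
\]
Also $\|k(y',\cdot)-k(y,\cdot)\|_{\mathcal H}\le C|y'-y|$ by \eqref{eq:rkhs}. Hence
\[
\|a(y')\xi(y')-a(y)\xi(y)\|\le Cw(y)|y'-y|+C|y'-y|^{\tau/2}.
\]
Averaging over the particles, we get on $G$ that
\[
\|\phi_{x^\ell}-\phi_{\tilde x^\ell}\|^2\le CT\eta^{\tau/4}\le CTe^{-\tau T/4}\le C/T .
\]
Now use \eqref{eq:parti} on $G$ and \eqref{eq:apriori} on $G^c$.\QEDA

\section{Attracting cycles and lower bounds}\label{sec:low}

We construct a periodic orbit on which the particles form two rotating clusters. By \eqref{eq:stein}, a nonzero discrepancy tends to spread the clusters out. We counter this with a small ripple in $a$, whose slope opposes the motion at exactly the points that the algorithm visits. All constants in this section are absolute.

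\begin{proposition}\label{prop:cycle}
There is $r_0\in(0,\frac14]$ with the following property. Let $N$ be even, $\eta\in(0,1]$, $n:=\lceil64/\eta\rceil$ and $r\in[r_0/n,r_0]$. If $M$ is large enough, there is a problem in $\mathcal P_{\rm Lip}$ with $U\in\Cc(Cnr,C)$ such that
\[
\E\,\KSD_a^2(\mu_\ell^N\|p)\ge\frac{cr^2}{\log n}\qquad\text{for every }\ell\ge0 .
\]
\end{proposition}

\begin{proof}
\underline{Step 1:} We define the kernel and the potentials. Identify $\R^2$ with $\mathbb C$, and set
\[
\omega:=\frac{2\pi}n,\quad\sigma:=\sin\omega,\quad t:=\tan\frac\omega2,\quad\beta:=\frac\sigma\eta,\quad u:=\frac{r^2+t}{1+r^4},\quad\rho:=\frac{r\sigma}4 .
\]
Then $4/n\le\sigma\le\frac18$, $\beta\in[\frac1{17},1]$ and $t,u\in[0,1]$. Let $c_1:=-3$ and $c_2:=3$. For $m\in\{1,2\}$ and $\ell\in\mathbb Z/n\mathbb Z$, put
\[
\vartheta_{m,\ell}:=\ii^{m-1}e^{\ii\ell\omega},\qquad o_{m,\ell}:=c_m+r\vartheta_{m,\ell}.
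\]
The discs of radius $2\rho$ about these $2n$ points are disjoint, since $2r\sin(\omega/2)>4\rho$. Fix a smooth $\chi:\mathbb C\to[0,1]$ that equals $1$ on $\{|y|\le1\}$ and $0$ on $\{|y|\ge2\}$. Define
\begin{align*}
\Psi_1(y)&:=\chi(y-c_1)+\chi(y-c_2)|y-c_2|^2,\\
\Psi_2(y)&:=\chi(y-c_2)-\chi(y-c_1)|y-c_1|^2,\\
k(y,y')&:=\Psi_1(y)\Psi_1(y')+\Psi_2(y)\Psi_2(y'),\\
U_0(y)&:=1+\Bigl(1-\chi\Bigl(\frac y{10}\Bigr)\Bigr)|y|+u\sum_m\chi(y-c_m)|y-c_m|^2\\
&\qquad+(1-u)\sum_{m,\ell}\chi\Bigl(\frac{y-o_{m,\ell}}\rho\Bigr)|y-o_{m,\ell}|^2,\\
\log a(y)&:=\frac12\log\beta-4r\sum_{m,\ell}\chi\Bigl(\frac{y-o_{m,\ell}}\rho\Bigr)\operatorname{Im}\bigl(\overline{\vartheta_{m,\ell}}\,(y-o_{m,\ell})\bigr),
\end{align*}
and $U:=U_0+\log a$. The kernel is a fixed smooth function with compact support, and $U_0\ge1$. The functions $U_0(y)-|y|$, $\nabla U_0$, $\nabla^2U_0$, $\log a$ and $\nabla\log a$ are bounded by $C$. Hence (A1)--(A3) hold with absolute constants, and $Z,Z_0\asymp1$.

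The Hessian of $\log a$ vanishes outside the discs and is bounded by $C_1r/\rho$ inside them. Let $\Gamma(y)$ equal $|y|^2/2$ for $|y|\le2\rho$ and $2\rho|y|-2\rho^2$ otherwise. The function $f_2:=(C_1r/\rho)\sum_{m,\ell}\Gamma(\cdot-o_{m,\ell})$ is convex and $4C_1nr$-Lipschitz, and $\log a-f_2$ is concave. Thus $U\in\Cc(Cnr,C)$.

\step{Step 2} We pass to rotating coordinates. Split the particles into two groups of equal size. Write $\langle\cdot\rangle_m$ for the average over group $m$, and $m':=3-m$. Suppose that at time $\ell$ each particle $j$ of group $m$ is at $o_{m,\ell}+\vartheta_{m,\ell}z_j$, with $|z_j|\le\rho$. Put
\[
\zeta_j:=r+z_j,\qquad v_j:=ur+z_j,\qquad\alpha_j:=e^{-4r\operatorname{Im}z_j}.
\]
At this particle, $a=\sqrt\beta\,\alpha_j$ and $\nabla U_0=2\vartheta_{m,\ell}v_j$. The coefficient of $\Psi_m$ in $\phi_\ell$ is the average of $a(\nabla\Psi_m-\Psi_m\nabla U_0)$ over all particles. Using $\vartheta_{2,\ell}=\ii\vartheta_{1,\ell}$ and $-\vartheta_{1,\ell}=\ii\vartheta_{2,\ell}$, we find
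\[
\phi_\ell=\sqrt\beta\sum_m\vartheta_{m,\ell}\,b_m\Psi_m,\qquad b_m:=-\langle\alpha v\rangle_m+\ii\bigl\langle\alpha(\zeta-|\zeta|^2v)\bigr\rangle_{m'} .
\]
The functions $\Psi_1,\Psi_2$ are linearly independent, so they form an orthonormal basis of $\mathcal H$, and
\begin{equation}\label{eq:ksdb}
\|\phi_\ell\|^2=\beta(|b_1|^2+|b_2|^2).
\end{equation}
Since $\eta\beta=\sigma$, the coordinates at time $\ell+1$ are
\begin{equation}\label{eq:map}
\Phi(z)_j:=e^{-\ii\omega}\bigl[\zeta_j+\sigma\alpha_j(b_m-\ii|\zeta_j|^2b_{m'})\bigr]-r .
\end{equation}
This map does not depend on $\ell$. At $z=0$ we have $b_1=b_2=b:=r(-u+\ii(1-ur^2))$, and
\[
(1-\ii r^2)b=r\bigl(r^2-u(1+r^4)+\ii\bigr)=r(\ii-t).
\]
Because $1+\sigma(\ii-t)=e^{\ii\omega}$, it follows that $\Phi(0)=0$.

\step{Step 3} Let $\mathcal L$ be the real-linear derivative of $\Phi$ at $0$, and give $\mathbb C^N$ the maximum norm. We claim that
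\begin{equation}\label{eq:stable}
\sum_{q\ge0}\|\mathcal L^q\|_{\infty\to\infty}\le\Sigma:=C(\sigma r^2)^{-2}.
\end{equation}
The space $\mathbb C^N$ is the direct sum of the vectors with zero mean on each group and the vectors that are constant on each group. Both projections have norm at most $2$. The computations below show that $\mathcal L$ preserves each subspace, so we may treat them separately.

\step{Step 3a} On the first subspace, the derivatives of $b_1$ and $b_2$ vanish. By \eqref{eq:map}, $\mathcal L$ acts on each $(\operatorname{Re}z_j,\operatorname{Im}z_j)$ by the same real matrix
\[
P=\mathcal R(I+\sigma r^2Q),\qquad Q=\begin{pmatrix}2(1-ur^2)&4t\\2u&-4\end{pmatrix},
\]
where $\mathcal R$ is the rotation by $-\omega$. We have $\|Q\|_{\rm op}<7$, so $\|P-\mathcal R\|_{\rm op}<\sigma$. On the other hand, $|(\mathcal R-\lambda)z|\ge\sigma|z|$ for all real $\lambda$ and $z\in\R^2$. Hence $P$ has no real eigenvalue, and both of its eigenvalues have modulus $\varrho:=\sqrt{\det P}$.

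Since $\tr Q\le-2$ and $\det Q<0$, we get $\det P\le1-2\sigma r^2$, and so $\varrho\le1-\sigma r^2$. A unitary triangularization and $\|P\|_{\rm op}\le2$ give $\|P^q\|_{\rm op}\le\varrho^q+2q\varrho^{q-1}$. The sum over $q$ is at most $3(\sigma r^2)^{-2}$.

\step{Step 3b} Identify the second subspace with $\mathbb C^2$. There $\mathcal L=e^{-\ii\omega}(I+\sigma A)$, where the real matrix $A$ has entries that are fixed polynomials in $(r,u)$. At $r=0$, and for every $u$, we have $(Az)_m=-z_m+\ii z_{m'}$. This map has norm $\sqrt2$ and satisfies $\operatorname{Re}\langle Az,z\rangle=-|z|^2$. Choose $r_0$ so that $\|A\|_{\rm op}\le2$ and $\operatorname{Re}\langle Az,z\rangle\le-\frac34|z|^2$ for all $r\le r_0$ and $u\in[0,1]$. Then
\[
|\mathcal Lz|^2\le(1-\tfrac32\sigma+4\sigma^2)|z|^2\le(1-\sigma)|z|^2 .
\]
The norms of the powers of $\mathcal L$ on this subspace sum to at most $C/\sigma$. This proves \eqref{eq:stable}.

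\step{Step 4} We show that the orbit traps nearby configurations. The map $\Phi$ is built from averages and from functions with uniformly bounded derivatives. So for $|z|_\infty\le1$, uniformly in $N$,
\[
|\Phi(z)-\mathcal Lz|_\infty\le C_2|z|_\infty^2,\qquad|b_m-b|\le C_2|z|_\infty .
\]
Let $\epsilon:=c(\sigma r^2)^4$, with $c$ so small that $4C_2\Sigma^2\epsilon\le1$, $2\Sigma\epsilon\le\rho$ and $2C_2\Sigma\epsilon\le r/4$. Suppose $|z^0|_\infty\le\epsilon$, and $|z^q|_\infty\le2\Sigma\epsilon$ for $q<\ell$. Then
\[
|z^\ell|_\infty=\Bigl|\mathcal L^\ell z^0+\sum_{q<\ell}\mathcal L^{\ell-1-q}\bigl(\Phi(z^q)-\mathcal Lz^q\bigr)\Bigr|_\infty\le\Sigma\epsilon+4C_2\Sigma^3\epsilon^2\le2\Sigma\epsilon .
\]
By induction, this bound and the formulas of Step 2 hold for all $\ell$. Since $|b|\ge3r/4$, we always have $|b_m|\ge r/2$. By \eqref{eq:ksdb}, $\|\phi_\ell\|^2\ge\beta r^2/2$ for all $\ell$.

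\step{Step 5} We choose the initial law. Under $\nu_1$, let the $z_j^0$ be independent and uniform on the disc of radius $\epsilon$. Under $\nu_0$, let the particles be independent and uniform on the unit disc. Since $\epsilon\ge cn^{-12}$ and $p_0\ge c$ on $\{|y|\le5\}$,
\[
\KL(\nu_1\|p_0^{\otimes N})\le CN\log n,\qquad\KL(\nu_0\|p_0^{\otimes N})\le CN .
\]
Take $g_0:=(1-\frac1{\log n})\nu_0+\frac1{\log n}\nu_1$. Then $H\le C$ by convexity of the KL divergence, and $h(x^0)\le C$ almost surely. Step 4 applies with probability at least $1/\log n$, which proves the proposition.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}

Proposition~\ref{prop:cycle} with $r=r_0/n$ gives the term $\eta^2/\log(e/\eta)$ for $\mathcal P_{\rm comp}$. With $r=r_0$ it gives the term $1/\log(e/\eta)$ for $\mathcal P_{\rm Lip}$.

For the term $1/(1+T)$, take $U(y)=U_0(y)=\sqrt{1+|y|^2}$ and the constant kernel $k\equiv1/(1+T)$. Start from independent particles, uniform on the unit disc about $(3,0)$. This problem lies in $\mathcal P_{\rm comp}$. Each particle travels a total distance of at most $1$, so $\partial_1U_0(x_j^\ell)\ge1/\sqrt{26}$ throughout. Hence
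\[
\|\phi_\ell\|^2=\frac1{1+T}\Bigl|\frac1N\sum_j\nabla U_0(x_j^\ell)\Bigr|^2\ge\frac1{26(1+T)} ,
\]
which completes the proof of \eqref{eq:low}.

In each bound of \eqref{eq:low}, the first term decreases with $\eta$ and the second increases. Splitting at $\eta=(\log L/L)^{1/3}$ for $\mathcal P_{\rm comp}$, and at $\eta=1/L$ for $\mathcal P_{\rm Lip}$, gives the lower bounds in \eqref{eq:minimax}.

For the upper bounds, let $L$ be large. On $\mathcal P_{\rm comp}$, take $\eta=\frac12(\log L/L)^{1/3}$. Then $1\le T\le N$ and $T\eta^2=\frac18\log L\le\log(1/\eta)$, so Theorem~\ref{thm:comp}(ii) applies. On $\mathcal P_{\rm Lip}$, take $T=\log L/(2C_*)$. Then $1\le T\le N$ and $\eta=T/L\le L^{-1/2}=e^{-C_*T}$, so Theorem~\ref{thm:lip}(ii) applies with $\alpha_0=0$. In both cases $D\le2+2M$, and \eqref{eq:minimax} follows.\QEDA

\appendix

\section{Further related work}\label{app:related}

Composite potentials are a standard setting for proximal and subgradient Langevin methods \cite{DMM,HHP}. Those methods add noise at every step, whereas Algorithm~\ref{alg} is random only through its initialization. Weighted Stein discrepancies of the anchored type were studied in \cite{HL,FO}. Other recent finite-particle results concern regularized SVGD \cite{HBBG}, SVGD with Langevin noise \cite{BK}, and propagation of chaos \cite{BBK}.

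Two ideas in this paper have classical counterparts. Our use of a gradient of bounded variation to control products of Jacobians resembles Denjoy's distortion estimate for circle maps. Stable orbits created by a time discretization, as in Section~\ref{sec:low}, are familiar in numerical analysis; see \cite{AGH} and its references.

\section{Proof for Section~\ref{sec:ksd}}\label{app:basic}

\textbf{Proof of Lemma~\ref{lem:basic}.}

\step{Part i} By (A1),
\begin{equation}\label{eq:taylor}
0\le U_0(y-\lambda)\le U_0(y)-\lambda\cdot\nabla U_0(y)+\tfrac12C_{U_0}|\lambda|^2\qquad(\lambda\in\R^d).
\end{equation}
The choice $\lambda=\nabla U_0(y)/C_{U_0}$ gives $|\nabla U_0|^2\le2C_{U_0}U_0$, and hence the bound on $V$. The other two bounds follow from $\|\xi(y)\|\le\sqrt B(\sqrt d+|\nabla U_0(y)|)$ and Cauchy-Schwarz.

\step{Part ii} With $k$ and its derivatives evaluated at $(y,z)$,
\[
J_y\Xi(y,z)=\xi(y)(z)\nabla a(y)^\top+a(y)\bigl(\nabla_1^2k-\nabla U_0(y)\nabla_1k^\top-k\nabla^2U_0(y)\bigr).
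\]
Both the Hilbert-Schmidt norm and the absolute value of the trace are at most
\begin{equation}\label{eq:xibound}
L_aB\bigl(\sqrt d+|\nabla U_0(y)|\bigr)+A_\infty B\bigl(d+\sqrt d\,|\nabla U_0(y)|+C_{U_0}d\bigr)\le Cw(y).
\end{equation}

\step{Part iii} We decompose
\begin{align*}
\Xi(y',z)-\Xi(y,z)&=(a(y')-a(y))\xi(y)(z)+a(y')\bigl(\nabla_1k(y',z)-\nabla_1k(y,z)\bigr)\\
&\quad-a(y')\bigl(k(y',z)-k(y,z)\bigr)\nabla U_0(y)\\
&\quad-a(y')k(y',z)\bigl(\nabla U_0(y')-\nabla U_0(y)\bigr).
\end{align*}
Its norm is at most $|y'-y|$ times \eqref{eq:xibound}. Hence $|\phi_{x'}(x_i')-\phi_x(x_i')|\le\frac CN\sum_jw(x_j)|x_j'-x_j|$. By \eqref{eq:rkhs} and Part i, both $\sup|\phi_x|$ and $\Lip(\phi_x)$ are at most $CW(x)$. This proves the second estimate. The first follows from it by Cauchy-Schwarz and
\[
|F_i(x')-F_i(x)|\le A_\infty|\phi_{x'}(x_i')-\phi_x(x_i)|+L_a|\phi_x(x_i)|\,|x_i'-x_i| .
\]

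\step{Part iv} By Taylor's theorem, \eqref{eq:stein} and \eqref{eq:rkhs},
\begin{align*}
h(x+\eta F(x))-h(x)&\le-\eta\|\phi_x\|^2+\frac\eta N\sum_ia(x_i)\dv\phi_x(x_i)+C\eta^2\|\phi_x\|^2\\
&\le-\tfrac34\eta\|\phi_x\|^2+\eta A_\infty\sqrt{dB}\,\|\phi_x\|\le-\tfrac12\eta\|\phi_x\|^2+A_\infty^2Bd\eta .
\end{align*}

\step{Part v} We first recall why the score of $p_0$ is sub-Gaussian. This fact is known \cite{Negrea}, and a related bound on the score by the entropy is used for mean-field SVGD in \cite{LGLN}. Exponentiating \eqref{eq:taylor} and integrating in $y$ gives $\E_{p_0}e^{\lambda\cdot\nabla U_0}\le e^{C_{U_0}|\lambda|^2/2}$. Averaging over $\lambda\sim\mathcal N(0,I/(2C_{U_0}))$ yields
\[
\E_{p_0}e^f\le2^{d/2},\qquad f:=|\nabla U_0|^2/(4C_{U_0}).
\]
The bound on $V$ follows from \eqref{eq:dv}. For $W$, put $\bar a:=a/A_\infty\in(0,1]$. By convexity $e^{\bar af}\le1+\bar ae^f$, so
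\[
\E_pe^{\bar af}\le1+\frac{Z_0}{A_\infty Z}\,\E_{p_0}e^f\le1+2^{d/2}\le e^d .
\]
Apply \eqref{eq:dv} to $\bar af$ with $q=p$, and use $a^2w^2\le Cd(d+\bar af)$.\QEDA

\section{Proof for Section~\ref{sec:interp}}\label{app:interp}

\textbf{Proof of Lemma~\ref{lem:interp}.}
Put $L':=\sqrt d\,L_a\ge1$. On a simplex, $\partial_{\pi(m)}I_\delta a=(a(z_m)-a(z_{m-1}))/\delta$. Since $I_\delta a$ is continuous, it is $L'$-Lipschitz. Its value at $y$ is a convex combination of values of $a$ within distance $\sqrt d\,\delta$ of $y$. Thus $I_\delta a>0$ and $|I_\delta a-a|\le L'\delta$, which gives the pointwise bounds.

Let $\gamma$ be the $1$-periodic function with $\gamma(t)=t(1-t)$ on $[0,1]$. It is $1$-Lipschitz, its derivative jumps by $+2$ at the integers, and $\gamma''=-2$ elsewhere. Set
\[
f_2(y):=L'\delta\sum_{v\in\mathcal V}\gamma(v\cdot y/\delta),\qquad f_1:=a_\delta-f_2,\qquad\Lambda:=4d^2L'/\delta .
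\]
Since $|\mathcal V|\le d^2$ and $1\le|v|^2\le2$, the function $f_2$ is $2d^2L'$-Lipschitz and $f_2+\frac\Lambda2|\cdot|^2$ is convex.

Consider a line with unit direction $e$ that crosses the hyperplanes of the triangulation transversally and one at a time. At a hyperplane with normal $v$, the jump of $\nabla a_\delta$ is parallel to $v$, because $a_\delta$ is continuous. Its length is at most $2L'$. So the slope of $a_\delta$ along the line jumps by at most $2L'|v\cdot e|$, while the slope of $f_2$ jumps up by exactly this amount. Hence the slope of $f_1$ never jumps up. Between crossings, the second derivative of $f_1$ along the line is at most $\Lambda$. Therefore $f_1-\frac\Lambda2|\cdot|^2$ is concave on the line. Such lines are dense among all lines, so by continuity this function is concave on $\R^d$.\QEDA

\end{document}
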